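# Universal Induction Is Complete for Word Equations with Regular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural induction on universal formulas is shown to prove every valid universal sentence about lists with concatenation and regular constraints. No auxiliary function is needed, not even length. This gives a natural complete set of axioms for the universal theory of a free monoid, and a new proof of the Makanin–Schulz decidability theorem. It also follows that Meseguer's inductive inference system, with hypotheses kept unsimplified, proves every valid goal about associative lists over a finite alphabet with regular constraints. The proof rests on a narrowing strategy that keeps an arbitrary system of word equations of bounded size, apart from periodic blocks. The strategy works without lengths, and therefore in nonstandard models.

## 1 Introduction

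An inductive prover can fail on a true conjecture for two reasons. It may not have found the right lemma, or there may be no right lemma in the language it was given. Gödel's theorem makes the second kind of failure unavoidable for rich data types, and it can also occur for decidable ones. Hetzl and Vierling [7] showed that quantifier-free induction on lists does not even prove right cancellation of append. So it matters where induction is *complete*, meaning that every true conjecture has a proof whose lemmas use only the symbols of the specification.

This paper proves completeness for lists with concatenation, whose quantifier-free formulas are the Boolean combinations of *word equations*. Regular constraints are also allowed. There are three results.

1. In every model of universal list induction, each quantifier-free formula with letters as parameters that has a solution has one in ordinary finite words (Theorem 1).
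2. Hence universal list induction proves all valid universal sentences about lists with concatenation and regular constraints, over any theory of the elements (Theorem 2).
3. Over a finite alphabet, the same holds for the inference system of Meseguer [1], provided that hypotheses are kept unsimplified (Theorem 3).

Satisfiability of word equations is decidable [13, 17], but this does not yield completeness. The known decision procedures reason about lengths, shortest solutions and recodings of words. Word equations cannot even express that two words have the same length [10]. The task is to find an inductive invariant that can itself be written with word equations.

Three techniques are combined to find it. The first is narrowing applied to an equation whose value is *maximal in the factor order*. The second is a positive invariant that forces any variable occurring three times in a side to be periodic. The third is a normalization that compresses periodic blocks using Presburger arithmetic. Together they leave only finitely many shapes of systems, and the invariant is a disjunction over these shapes.

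### Relationship of This Paper to Meseguer's Inference System

The system of [1], which underlies Maude's NuITP prover, is proved sound there. Its decision rule **VARSAT** handles constructors that are commutative or associative-commutative. For a constructor that is only associative, the procedure behind it is partial [14]. The unification rule **CVUL** meets the same obstacle, since an equation such as $x\cdot a=a\cdot x$ has no finite complete set of unifiers. Theorem 3 shows that, for lists over a finite alphabet, the induction rule closes this gap. Neither **VARSAT** nor any infinite set of unifiers is needed.

## 2 Preliminaries

Throughout, $Q$ is a finite monoid. Regular constraints have the form $\mu(t)=q$, where $\mu$ is a morphism into $Q$. Any finite family of regular languages can be described in this way.

### 2.1 Background on Lists and Universal Induction

There are sorts $\mathit{Elt}$ and $\mathit{List}$, with operations $\mathit{nil}$, $\mathit{cons}$ and $@$. On both sorts there are predicates "$\mu(\cdot)=q$" for $q\in Q$, exactly one of which holds of each object. Let $\mathcal T$ be any first-order theory of the sort $\mathit{Elt}$, possibly with further symbols on that sort.

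The theory $\mathrm{IL}(\mathcal T)$ extends $\mathcal T$ by the injectivity of $\mathit{cons}$, the axiom $\mathit{nil}\ne\mathit{cons}(a,x)$, the equations

$$\mathit{nil}@y=y,\quad \mathit{cons}(a,x)@y=\mathit{cons}(a,x@y),\quad \mu(\mathit{nil})=1,\quad \mu(\mathit{cons}(a,x))=\mu(a)\mu(x),$$

and the induction axioms

$$\varphi(\mathit{nil})\wedge\forall a,x\,\big(\varphi(x)\to\varphi(\mathit{cons}(a,x))\big)\ \to\ \forall x\,\varphi(x)$$

for *universal* formulas $\varphi$ with parameters. A model is *standard* if its lists are exactly the finite sequences of its elements.

### 2.2 Meseguer's Inference System in a Nutshell

A goal has the form $[\overline X,\mathcal E,H]\Vdash\Gamma\to\Lambda$. Here $\overline X$ is a set of fresh constants, $\mathcal E$ an equational theory, and $H$ a set of clauses called hypotheses. The premise $\Gamma$ is a set of equations, and $\Lambda$ is a conjunction of disjunctions $\Delta$ of equations. We use the following rules of [1].

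- **GSI** performs induction over a set of constructor patterns that covers a sort. Pattern variables become fresh constants, and the instances of the goal at proper subterms become hypotheses.
- **LE** proves a lemma and adds it to $H$.
- **Cut** reduces $\Gamma\to\Lambda$ to $\Gamma\to e$ and $\Gamma,e\to\Lambda$, for an equation $e$.
- **CS** discharges a clause subsumed by an instance of a hypothesis.
- **CVUL** solves constructor equations in the premise by unification, and **EPS** simplifies by rewriting.

In [1], new hypotheses are simplified, and those that become trivial are dropped. The choice of simplification is left open to modification there. We keep all hypotheses as they are generated. This does not change their models, so soundness is unaffected.

For a finite nonempty alphabet $A$, let $\mathcal L$ have sorts $\mathit{Elt}<\mathit{List}$ and $\mathit{Val}$. Its constructors are the constants in $A$ and $Q$ and an associative concatenation. Its equations are the multiplication table of $Q$, the values $\mu(a)$, and $\mu(x\cdot y)=\mu(x)\mu(y)$. Its initial algebra consists of $A^+$ and $Q$.

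### 2.3 List Models

Let $M$ be a monoid with identity $\varepsilon$, a subset $A$ of *letters*, and a morphism $\mu:M\to Q$. Its elements are called *words*. Write $x\le y$ if $y=xv$ for some $v$, and call $x,y$ *comparable* if $x\le y$ or $y\le x$. Call $x'$ a *proper suffix* of $x$ if $x=ux'$ with $u\neq\varepsilon$. A member of a set is *minimal* if none of its proper suffixes is in the set.

A set is *definable* if it is defined, with parameters, from equations and atoms $t\in A$ and $\mu(t)=q$, using only $\wedge$, $\vee$ and $\exists$.

**Definition 1.** $M$ is a *list model* if:

- **(M1)** $\varepsilon$ is not of the form $ax$ with $a\in A$, and every other word has this form for unique $a$ and $x$;
- **(M2)** every nonempty definable subset of $M$ has a minimal element.

By (M1), the submonoid generated by $A$ is the free monoid $A^*$, and "$x\ne\varepsilon$" is definable. Words in $M$ need not be finite products of letters.

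**Lemma 1.** *The lists of a model of $\mathrm{IL}(\mathcal T)$ form a list model, whose letters are the one-element lists.*

*Proof.* Quantifier-free induction gives the monoid laws and shows that $\mu$ is a morphism. If $c$ were neither $\mathit{nil}$ nor a $\mathit{cons}$, induction on the formula $x\ne c$ would give $c\neq c$. This proves (M1). If a definable set $\psi$ has no minimal element, the universal formula $\forall u,v\,(x=uv\to\neg\psi(v))$ is inductive in $x$. So the set is empty. □

### 2.4 Combinatorics on Words in a List Model

Fix a list model $M$. The next two lemmas are familiar for finite words, but here they must be proved without lengths.

**Lemma 2.**

- (a) *If $xy=\varepsilon$ then $x=y=\varepsilon$. No letter is a product of two nonempty words. Left cancellation holds.*
- (b) *If $x=uxv$ then $u=v=\varepsilon$. Hence "proper factor" is a strict partial order.*
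- (c) *Any $x,y$ can be written as $gx',gy'$, where $x',y'$ do not begin with the same letter. Prefixes of a common word are comparable. Right cancellation holds.*
- (d) *If $uv$ and $vu$ are comparable, they are equal.*
- (e) *If $f\le f'$, $g\le g'$, and $fg$, $f'g'$ are comparable, then $fg\le f'g'$.*
- (f) *Every nonempty word has the same $\mu$-value as some word of $A^+$.*

*Proof.* (a) The first two claims follow from (M1). By (M1) again, a minimal $x$ with $xy=xz$ is empty.

(b) If $x=uxv$ with $u\ne\varepsilon$, then $xv$ is a proper suffix of $x$ and $xv=u(xv)v$. So the set of such $x$ has no minimal element, and is empty. If $u=\varepsilon$, use (a).

(c) Choose $x'$ minimal. If $x,y$ are prefixes of one word, then (a) and (M1) force $x'$ or $y'$ to be empty. If $xz=yz$, we may therefore assume $x=yg$. Then $gz=z$, so $g=\varepsilon$.

(d) Fix $z\neq\varepsilon$ and take a minimal word of the form $vu=uvz$. The words $u,v$ are nonempty and comparable. If $v=uv'$ then $v'u=uv'z$. If $u=vu'$ then $vu'=u'vz$. Both contradict minimality.

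(e) Write $f'=fv$ and $g'=gv'$. If $f'g'w=fg$, then $g=vgv'w$, and (b) gives $fg=f'g'$.

(f) As $Q$ is finite, the counterexamples form a definable set. Removing the first letter of a minimal one gives a contradiction. □

For $u\ne\varepsilon$ put

$$\mathrm{Ray}(u)=\{x: x\le ux\},\qquad \mathrm{Cen}(u)=\{z: zu=uz\}.$$

For finite words, $\mathrm{Ray}(u)$ is the set of prefixes of $uuu\cdots$. For $x\in\mathrm{Ray}(u)$, define the nonempty *conjugate* $u\langle x\rangle$ by $ux=x\,u\langle x\rangle$. Cancellation shows that $xy\in\mathrm{Ray}(u)$ iff $y\in\mathrm{Ray}(u\langle x\rangle)$, and then $u\langle xy\rangle=u\langle x\rangle\langle y\rangle$. Also $\mathrm{Cen}(u)\subseteq\mathrm{Ray}(u)$, and if $z$ and $zz'$ lie in $\mathrm{Cen}(u)$, so does $z'$.

**Lemma 3.** *Let $u,v$ be nonempty.*

- (a) *$\mathrm{Ray}(u)$ is closed under prefixes and under left multiplication by $\mathrm{Cen}(u)$. Its members are pairwise comparable. Each has the form $zf$ with $z\in\mathrm{Cen}(u)$ and $f<u$.*
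- (b) *$uv=vu$ iff $\mathrm{Ray}(u)=\mathrm{Ray}(v)$. Hence $\mathrm{Cen}(u)$ is commutative. It has a $\le$-least nonempty member, written $\mathrm{root}(u)$. Call $u$ primitive if $u=\mathrm{root}(u)$.*
- (c) *For $x\in\mathrm{Ray}(u)$ we have $\mathrm{root}(u\langle x\rangle)=\mathrm{root}(u)\langle x\rangle$. If $u$ and $u\langle x\rangle$ are comparable, they are equal.*
- (d) *If $r$ is primitive, distinct proper prefixes $f$ of $r$ give distinct words $r\langle f\rangle$.*
- (e) *If $r$ is primitive, $(\mathrm{Cen}(r),\cdot,\varepsilon,r,\mu)$ is elementarily equivalent to its substructure $r^*$.*

*Proof.* (a) If $x'\le x\le ux$, then $x'$ and $ux'$ are comparable, so $x'\le ux'$ by Lemma 2(b). If $z\in\mathrm{Cen}(u)$, then $zx\le zux=uzx$.

Given $x,y\in\mathrm{Ray}(u)$, choose $x'$ minimal such that $x=zx'$ and $y=zy'$ for some $z\in\mathrm{Cen}(u)$ and $y'$. Both $x'$ and $y'$ lie in $\mathrm{Ray}(u)$, so both are comparable with $u$. By minimality one of them, say $x'$, is a proper prefix of $u$. Then $x'$ and $y'$ are prefixes of $uy'$, so $x,y$ are comparable. The case $x=y$ gives the last claim.

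(b) Suppose $uv=vu$ and $x\in\mathrm{Ray}(u)$. Then $vx\in\mathrm{Ray}(u)$, so $x\le vx$ by (a) and Lemma 2(b). Conversely, a common ray contains $uv$ and $vu$, which are then equal by Lemma 2(d). Thus commutation is transitive on nonempty words. A minimal nonempty $r\in\mathrm{Cen}(u)$ is $\le$-least: if $r=zz'$ with $z\in\mathrm{Cen}(u)$ and $z,z'$ nonempty, then $z'$ contradicts minimality.

(c) Write $x=zf$ as in (a), and $u=ff'$. Then $u\langle x\rangle=f'f$, so the second claim is Lemma 2(d). The map $w\mapsto w\langle x\rangle=w\langle f\rangle$, with $\varepsilon\mapsto\varepsilon$, is a morphism from $\mathrm{Cen}(ff')$ to $\mathrm{Cen}(f'f)$. Its inverse is $w\mapsto w\langle f'\rangle$. It preserves the root, which is the unique nonempty member dividing all nonempty members.

(d) Suppose $f<fw<r$ and $r\langle f\rangle=r\langle fw\rangle$. Then $w$ commutes with the primitive word $r\langle f\rangle$. So $r\le rf=f\,r\langle f\rangle\le fw<r$, which is impossible.

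(e) $\mathrm{Cen}(r)$ is a cancellative commutative monoid, linearly ordered by divisibility, with least nonempty member $r$. Given $z$ and an integer $n\ge1$, choose $z_0$ minimal with $z=y^nz_0$ for some $y\in\mathrm{Cen}(r)$. Then $z_0<r^n$, so $z_0=r^i$ with $i<n$. These are the axioms of Presburger arithmetic, which is a complete theory [16].

It remains to define $\mu$ by the same formula in both structures. By (M2), $\mu(y)$ is a positive power of $\mu(r)$ for each nonempty $y\in\mathrm{Cen}(r)$. Choose $n$ with $\mu(r)^n$ idempotent. Then $\mu(y^nr^i)$ equals $\mu(r)^i$ if $y=\varepsilon$, and $\mu(r)^{n+i}$ otherwise. □

## 3 Configurations and Their Invariants

### 3.1 Systems in Interval Form

A system in *interval form* has variables $x_1,\dots,x_k$ and consists of:

- equations $E_{j,0}=E_{j,1}$ for $1\le j\le m$, in which each side is a nonempty factor of the word $x_1x_2\cdots x_k$;
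- constraints $\mu(x_i)=q_i$ for all $i$;
- constraints $x_i=a_i$ for $i$ in a set $I$, where $a_i\in A$.

The index $s$ will range over the pairs $(j,0)$ and $(j,1)$.

**Example 1.** The equation $xa=bx$ becomes $x_1x_2=x_3x_4$ and $x_1=x_4$, with $x_2=a$ and $x_3=b$.

Until Theorem 1, fix such a system and a solution $g$ in $M$ with every $g(x_i)$ nonempty.

A *test monoid* is an ordinary free monoid $B^*$ with a morphism $\mu:B^*\to Q$. A family of words $w_s$ and $w_i$ ($i\in I$) in $B^*$ is *residual* if the following system, with unknowns $x_1,\dots,x_k,\tau_1,\dots,\tau_m$, is solvable in $B^*$:

$$E_{j,0}=\tau_j\,w_{j,0},\qquad E_{j,1}=\tau_j\,w_{j,1},\qquad \mu(x_i)=q_i,\qquad x_i=w_i\ \ (i\in I).\tag{R}$$

Thus the $w_s$ are what remains of the equations after matching prefixes have been removed.

### 3.2 Configurations

The data of a configuration are:

- a set $C$ of at most $k$ *base variables*, with designated members $c_i$ for $i\in I$;
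- a finite set $Y$ of *power variables*, with a word $P_y\in C^+$ for each $y\in Y$;
- *sides* $W_s\in(C\cup Y)^*$;
- a morphism $h:(C\cup Y)^*\to M$ and words $\rho_s\in M$.

A *segment* of side $s$ is a factorization $h(W_s)=u\,x\,b$, and we refer to it by $x$. Its *rest* is $xb$ and its *extension* is $xb\rho_s$. Each occurrence of a variable in $W_s$ determines a segment. For $r\ne\varepsilon$, the segment is *$r$-periodic* if

$$xb\in\mathrm{Ray}(r)\qquad\text{and}\qquad r^2x\le xb\rho_s .$$

A base variable is *$r$-periodic* if all its occurrences, in all sides, are. It is *anchored* if there is one word $\kappa$ such that every occurrence satisfies

$$\text{rest}\ \le\ \kappa\ \le\ \text{extension}.$$

A morphism $\sigma$ from $(C\cup Y)^*$ to a test monoid is *admissible* if $\mu\sigma=\mu h$, each $\sigma(c)$ with $c\in C$ is nonempty, and each $\sigma(y)$ commutes with $\sigma(P_y)$.

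**Definition 2.** These data form a *configuration* if:

- **(C1)** $h(c)\ne\varepsilon$ for $c\in C$, $h(c_i)=a_i$, $h(y)$ commutes with $h(P_y)$, and $h(W_{j,0})=h(W_{j,1})$;
- **(C2)** each side is a product of base variables and words $P_y^4\,y\,P_y$, and each $y\in Y$ occurs in some side;
- **(C3)** each base variable is anchored, or $r$-periodic for some $r$;
- **(C4)** for every admissible $\sigma$, the family $\sigma(W_s),\sigma(c_i)$ is residual.

Its *value* is $(t_1,\dots,t_m)$, where $t_j=h(W_{j,0})$. It is *padded* if (C2) also holds with $P_y^5\,y\,P_y$.

The *shape* of a configuration consists of $C$, $Y$, the $c_i$, $P_y$ and $W_s$, and the map $\mu h$. Conditions (C2) and (C4) depend only on the shape. For a fixed shape, (C1) and (C3) are definable conditions on $h$ and the $\rho_s$.

There is an *initial configuration*. Take $C=\{x_1,\dots,x_k\}$, $Y=\emptyset$, $c_i=x_i$, $W_s=E_s$ and $h=g$. If $E_s$ ends in $x_l$, put $\rho_s=g(x_{l+1}\cdots x_k)$. Then $x_i$ is anchored by $g(x_i\cdots x_k)$, and (C4) holds with all $\tau_j$ empty.

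### 3.3 Repeated Variables Are Periodic

**Lemma 4.**

- (a) *An $r$-periodic segment is $\mathrm{root}(r)$-periodic.*
- (b) *If a segment $x=vx'v'$ is $r$-periodic, its subsegment $x'$ is $r\langle v\rangle$-periodic.*
- (c) *If a segment $x=vx'$ has an $r$-periodic initial subsegment, and $x'$ is $r\langle v\rangle$-periodic, then $x$ is $r$-periodic.*

*Proof.* For (a), write $r=r_0z$ with $r_0=\mathrm{root}(r)$. The rays of $r$ and $r_0$ agree, and $x\le z^2x$, so $r_0^2x\le r^2x$. Parts (b) and (c) follow from $r^2v=v\,r\langle v\rangle^2$ and the fact that $vw\in\mathrm{Ray}(r)$ iff $w\in\mathrm{Ray}(r\langle v\rangle)$. □

**Lemma 5.** *Suppose that a base variable $c$ of a configuration has three occurrences in one side. Let their rests, from left to right, be $R_1=u_1R_2$, $R_2=u_2R_3$ and $R_3$. Then $c$ is $r$-periodic for exactly one primitive $r$, namely $\mathrm{root}(u_1)$.*

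*Proof.* Put $x=h(c)$, and let $\rho$ be the word $\rho_s$ of that side. The words $u_1,u_2$ are nonempty.

*Existence.* By (C3) and Lemma 4(a), it suffices to show that $c$ is periodic when it is anchored, say by $\kappa$. For $i=1,2$, both $\kappa$ and $u_i\kappa$ are prefixes of $R_i\rho$. Hence $\kappa\in\mathrm{Ray}(u_i)$.

Both $u_i$ are prefixes of $\kappa$. Let $u$ be the smaller one. The words $x$, $u_2x$ and $u_1u_2x$ are prefixes of $\kappa$. So they lie in $\mathrm{Ray}(u)$, as do $ux$ and $u^2x$. Lemma 2(e) gives first $ux\le u_2x$ and then

$$u^2x\le u_1u_2x\le\kappa .$$

Thus every occurrence of $c$ is $u$-periodic.

*Uniqueness.* Let $c$ be $r$-periodic with $r$ primitive. Then $u_2\in\mathrm{Ray}(r)$. Suppose $u_2<r$. Then

$$u_2\,r\langle u_2\rangle=ru_2\le r^2\le R_2\rho=u_2R_3\rho .$$

So $r\langle u_2\rangle$ and $r$ are both prefixes of $R_3\rho$, and they are equal by Lemma 3(c). This puts $u_2$ in $\mathrm{Cen}(r)$, contradicting primitivity.

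Hence $r\le u_2\le R_2$. Since $R_2\in\mathrm{Ray}(r\langle u_1\rangle)$, the words $r$ and $r\langle u_1\rangle$ are comparable, and therefore equal. So $u_1$ commutes with $r$, and $r=\mathrm{root}(u_1)$. □

## 4 Transformations and Completeness

Two transformations are applied to configurations. The first makes progress, and the second restores a bound on size.

### 4.1 Narrowing

**Lemma 6 (Narrowing).** *From a padded configuration whose value has a nonempty entry, one obtains a configuration in which one entry is replaced by a proper suffix and the others are unchanged.*

*Proof.* Choose $j$ so that $t=t_j$ is nonempty and is not a proper factor of any $t_i$. This is possible by Lemma 2(b). The sides $W_{j,0},W_{j,1}$ begin with base variables. Name these $c,d$ so that $h(d)\le h(c)$. Define a substitution $\theta$ as follows.

- If $h(c)=h(d)$, put $\theta(c)=d$.
- Otherwise put $\theta(c)=dc'$, where the new variable $c'$ replaces $c$ in $C$ and has the value given by $h(c)=h(d)h(c')$. In this case $c$ is not one of the $c_i$, by Lemma 2(a).

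Apply $\theta$ to all sides, all $P_y$ and all $c_i$. Then delete the initial $d$ from both sides of equation $j$. The $\rho_s$ are unchanged.

Condition (C1) is clear, and padding gives (C2). If $\sigma$ is admissible for the new data, then $\sigma\theta$ is admissible for the old data. Replacing $\tau_j$ by $\tau_j\sigma(d)$ in (R) gives (C4).

For (C3), only $c'$ and $d$ need attention. If $c$ was anchored by $\kappa$, then $c'$ is anchored by $\kappa$ with its prefix $h(d)$ removed. If $c$ was periodic, so is $c'$, by Lemma 4(b).

Each new occurrence of $d$ has the rest and extension of an old occurrence of some $e\in\{c,d\}$. By (C3), the rests of $e$ are pairwise comparable, and $t$ is one of them. Each is a suffix of some $t_i$. So the choice of $t$ gives

$$\text{every rest of } c \text{ or } d \text{ is a prefix of } t. \tag{1}$$

For each $e\in\{c,d\}$, one of the following holds:

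- (i) $t$ is a prefix of every extension of $e$;
- (ii) for some $r$ we have $t\in\mathrm{Ray}(r)$, and $r^2h(d)$ is a prefix of $t$ and of every extension of $e$.

Indeed, if $e$ is anchored then (i) holds. If $e$ is $r$-periodic, then $r^2h(d)$ is a prefix of every extension of $e$. It is comparable with $t$, since both lie in $\mathrm{Ray}(r)$. This gives (i) or (ii).

If (i) holds for both variables, the new $d$ is anchored by $t$, using (1). Otherwise, among the at most two words $r$ supplied by (ii), take one for which the prefix $r^2h(d)$ of $t$ is least. This prefix is a prefix of every extension of $c$ and of $d$. By (1), all their rests lie in $\mathrm{Ray}(r)$. So the new $d$ is $r$-periodic. □

### 4.2 Normalization

**Lemma 7 (Normalization).** *There is a number $N$, depending only on the fixed system and on $Q$, such that every configuration has the same value as a padded configuration whose sides have at most $N$ symbols each.*

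The proof is in Appendix A. It uses Lemma 5 to cut each side into boundedly many single variables and periodic blocks. It then reparametrizes the exponents of those blocks.

### 4.3 The Completeness Theorems

**Theorem 1 (Transfer Theorem).** *Let $M$ be a list model with letters $A$. If a Boolean combination of word equations and regular constraints, with constants from $A$, has a solution in $M$, then it has a solution in $A^*$.*

*Proof.* Fix a solution in $M$. We may assume that the formula is a conjunction of literals. Replace the regular constraints by constraints fixing the $\mu$-value of each variable.

By Lemma 2(c), a true disequation $u\neq v$ can be replaced, up to symmetry and with new variables, by one of

$$u=vaz,\qquad\text{or}\qquad u=waz\ \wedge\ v=wbz'\quad(a\neq b\in A).$$

Each of these implies $u\ne v$ in $A^*$. Next erase the variables with empty value, and drop the equations that become empty. Give each occurrence of a variable or constant its own variable, and equate the copies of each original variable. The result is a system in interval form, with a solution $g$ as in Section 3.1. It suffices to solve this system in $A^*$.

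Let $V\subseteq M^m$ be the set of values of padded configurations that obey the bound $N$. Up to renaming, these configurations have finitely many shapes. Hence $V$ is definable. It is nonempty, by Lemma 7 applied to the initial configuration.

By (M2), choose $t_1$ minimal among the first entries of $V$. Then choose $t_2$ minimal among the second entries of tuples starting with $t_1$, and so on. If some $t_j$ were nonempty, Lemmas 6 and 7 would contradict these choices. So there is a configuration with all $t_j=\varepsilon$. By (C1) and (C2), its sides are empty and $Y=\emptyset$.

Put $\sigma(c)=h(c)$ when $h(c)$ is a letter. Otherwise let $\sigma(c)\in A^+$ have the same $\mu$-value as $h(c)$, using Lemma 2(f). This $\sigma$ is admissible. By (C4), the system (R) is solvable in $A^*$ with $w_s=\varepsilon$ and $w_i=a_i$. Its solution solves the system in interval form. □

**Theorem 2 (Completeness of Universal Induction).** *For every theory $\mathcal T$ of elements, a universal sentence is provable in $\mathrm{IL}(\mathcal T)$ iff it holds in all standard models of $\mathrm{IL}(\mathcal T)$.*

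*Proof.* Soundness is clear. An unprovable sentence has a counterexample in some model. Keep the values of its element variables fixed, and apply Lemma 1 and Theorem 1 to its list variables. This gives a counterexample in the standard model with the same elements. □

**Theorem 3 (Completeness of the Inference System).** *Let $\mathcal L$ be the theory of associative lists over a finite alphabet from Section 2.2, and let hypotheses be kept unsimplified. Every multiclause valid in the initial algebra of $\mathcal L$ has a closed proof tree from $[\emptyset,\mathcal L,\emptyset]$. The rules* **GSI**, **LE**, **Cut**, **CS**, **CVUL** *and* **EPS** *suffice.*

The proof is in Appendix B.

## 5 Examples and Consequences

**1. Theorems of Combinatorics on Words.** For each fixed $l,m,n\ge2$, the Lyndon–Schützenberger theorem [12] asserts

$$x^ly^m=z^n\ \to\ xy=yx .$$

Its usual proofs compare lengths. By Theorem 2, it has a proof by structural induction on universal formulas that mention only lists and append. The same holds for every valid statement of this form.

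**2. Decidability.** Fix a finite alphabet and $\mu$, and let $\mathcal T$ describe them. By Theorem 2, the true universal sentences are recursively enumerable. The false ones are enumerable by search for counterexamples. This reproves the theorems of Makanin [13] and Schulz [17]. Neither theorem was used above, since the proof only needs the set of shapes satisfying (C4) to be finite.

**3. Longest-First Narrowing.** In $A^*$, Lemma 6 can be applied by always choosing an equation with a longest value. Start from the initial configuration and never normalize. The proof of Lemma 6 shows that all variables remain anchored.

Suppose that a variable occurs $e+1$ times in a side, with gaps $u_1,\dots,u_e$. As in Lemma 5, its anchor lies in every $\mathrm{Ray}(u_i)$. So $u^e\le u_1\cdots u_e$ for the shortest gap $u$. Therefore, if $g(x_1\cdots x_k)$ contains no nonempty $e$-th power, *no side ever has more than $ke$ symbols*.

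**4. Limits.** Universal induction cannot be weakened to quantifier-free induction [7]. Nor can the finiteness of $Q$ be dropped. If $\mu$ counts the occurrences of two letters and equations $\mu(x)=\mu(y)$ are allowed for each count, satisfiability is undecidable [3]. No sound effective proof system is then complete.

## 6 Related Work and Conclusions

The study of weak induction through nonstandard models goes back to Shoenfield [19] and Shepherdson [18], and has been continued for arithmetic in [8]. The closest work on lists is that of Hetzl and Vierling [7], whose axioms we use. They prove unprovability results for quantifier-free induction. Theorem 2 shows that one block of universal quantifiers removes all incompleteness for universal sentences about append. Giesl and Kapur [6] identify syntactic classes of conjectures whose inductive validity is decidable. Theorems 2 and 3 restrict the signature instead, and allow every quantifier-free conjecture.

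The narrowing step is the classical Nielsen transformation. It underlies cyclic proofs for classes of string constraints [11], splitting calculi that are incomplete for unsatisfiability [2], and a recent calculus with power terms [5]. To our knowledge, completeness of induction for arbitrary word equations has not been proved before.

Several ideas come from the algorithmic theory of word equations. Interval form, and the derivation of periodicity from overlapping copies of a word, go back to Makanin [13]; see the domino towers in [4]. Keeping bounded descriptions near the ends of the sides is in the spirit of Plandowski [15]. Lemma 8 below adapts Makanin's linear systems of exponents, in the form given by Jeż's visible blocks [9]. The contributions here are the length-free choice of equation, the invariant (C3) that this choice preserves, and their use in arbitrary models of induction.

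The proof gives no bound on the size of inductive proofs, and no practical way of finding the lemmas. It does not cover list reversal, since (C3) records only contexts to the right. Reversal, and signatures in which associative constructors are nested with others, are the natural next cases.

## References

1. Meseguer, J.: Inductive reasoning with equality predicates, contextual rewriting and variant-based simplification. arXiv:2405.02420 (2024)
2. Abdulla, P.A., Atig, M.F., Cailler, J., Liang, C., Rümmer, P.: Guiding word equation solving using graph neural networks. arXiv:2411.15194 (2024)
3. Büchi, J.R., Senger, S.: Definability in the existential theory of concatenation and undecidable extensions of this theory. Z. Math. Logik Grundlagen Math. 34 (1988)
4. Diekert, V.: Makanin's algorithm. In: Lothaire, M., Algebraic Combinatorics on Words. Cambridge University Press (2002)
5. Eisenhofer, C., Seiser, T., Bjørner, N.S., Kovács, L.: On solving string equations via powers and Parikh images. arXiv:2603.05273 (2026)
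6. Giesl, J., Kapur, D.: Decidable classes of inductive theorems. In: IJCAR (2001)
7. Hetzl, S., Vierling, J.: Quantifier-free induction for lists. arXiv:2305.08682 (2023)
8. Hetzl, S., Weiser, J.: Subsystems of open induction. arXiv:2509.05653 (2025)
9. Jeż, A.: Recompression: a simple and powerful technique for word equations. J. ACM 63(1) (2016)
10. Karhumäki, J., Mignosi, F., Plandowski, W.: The expressibility of languages and relations by word equations. J. ACM 47(3) (2000)
11. Le, Q.L.: Decidable logics combining word equations, regular expressions and length constraints. arXiv:1805.09123 (2018)
12. Lyndon, R.C., Schützenberger, M.P.: The equation $a^M=b^Nc^P$ in a free group. Michigan Math. J. 9 (1962)
13. Makanin, G.S.: The problem of solvability of equations in a free semigroup. Mat. Sbornik 103 (1977)
14. Meseguer, J.: Variants and satisfiability in the infinitary unification wonderland. J. Log. Algebraic Methods Program. 134 (2023)
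15. Plandowski, W.: Satisfiability of word equations with constants is in PSPACE. J. ACM 51(3) (2004)
16. Presburger, M.: Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen. In: C. R. I Congrès des Mathématiciens des Pays Slaves (1929)
17. Schulz, K.U.: Makanin's algorithm for word equations: two improvements and a generalization. In: Word Equations and Related Topics, LNCS 572 (1992)
18. Shepherdson, J.C.: A non-standard model for a free variable fragment of number theory. Bull. Acad. Polon. Sci. 12 (1964)
19. Shoenfield, J.R.: Open sentences and the induction axiom. J. Symbolic Logic 23 (1958)

## Appendix A: Proof of the Normalization Lemma

Fix a configuration. We call a quantity *bounded* if it has a bound depending only on the fixed system and on $Q$.

### Step 1: Cutting the sides into paths

Call a base variable *frequent* if it occurs at least three times in some side. Lemma 5 assigns it a primitive word $r_c$. Form a directed graph whose vertices are primitive words, with an edge $c$ from $r_c$ to $r_c\langle h(c)\rangle$ for each frequent $c$.

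Suppose that a two-symbol word $cd\in C^2$ occurs three times in a side. If $u_1$ is the first gap between these occurrences of $c$, the first gap between those of $d$ is $u_1\langle h(c)\rangle$. Lemmas 5 and 3(c) give $r_d=r_c\langle h(c)\rangle$. So $c,d$ are consecutive edges.

By (C2), this applies to each cyclically adjacent pair in $P_y$. Hence $P_y$ is a closed path. Its base vertex is $\mathrm{root}(h(P_y))$, by Lemma 5. Add $y$ as a loop at this vertex, which commutes with $h(y)$. Let $D$ be the set of frequent variables that lie on a directed cycle.

Cut each side between adjacent base variables that are not consecutive edges. There are at most $2k^2$ cuts per side. Each resulting piece is a path or a single variable. Within a path, an edge lying on no cycle occurs at most once.

Thus each side is a product of at most $(2k^2+1)(2k+1)$ factors. Each factor is a variable of $C\setminus D$ or a *block*, meaning a path over $D\cup Y$ that begins and ends in $D$. By Lemma 4(c),

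$$\text{a block starting at the vertex } r \text{ determines an } r\text{-periodic segment.}\tag{2}$$

### Step 2: Replacing components by circles

The edges in $D\cup Y$ form disjoint strongly connected components. Consider one of them, with $n$ vertices. Each vertex has an outgoing edge in $D$, so the component contains at least $n$ members of $D$.

Fix a vertex $r$. By Lemma 3(a,d), the vertices are $r\langle f_0\rangle,\dots,r\langle f_{n-1}\rangle$ for unique words $\varepsilon=f_0<\dots<f_{n-1}<r$. Put $f_n=r$. Introduce new base variables $e_0,\dots,e_{n-1}$, and extend $h$ by $f_i\,h(e_i)=f_{i+1}$. Write

$$p=e_0\cdots e_{n-1},\qquad F_i=e_0\cdots e_{i-1},\qquad G_i=e_i\cdots e_{n-1}.$$

We call $p$ a *circle*. Note that $h(p)=r$.

Further variables will be *attached* to $p$. They will always be interpreted by words commuting with the interpretation of $p$. A *$p$-word* is a product of copies of $p$ and variables attached to $p$. For $0\le i,j<n$, an *arc from $i$ to $j$* is a word of one of the forms

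$$e_i\cdots e_{j-1}\quad(i\le j),\qquad\qquad G_i\,Z\,F_j\quad(Z\text{ a }p\text{-word}).$$

Since $F_jG_j=p$, an arc from $i$ to $j$ followed by one from $j$ to $l$ is an arc from $i$ to $l$. The interpretations of two arcs from $i$ to $i$ commute, because those of $p$-words commute by Lemma 3(b).

Let $c\in D\cup Y$ be an edge from $r\langle f_i\rangle$ to $r\langle f_j\rangle$. By Lemma 3(a,d), $f_i\,h(c)=zf_j$ for some $z\in\mathrm{Cen}(r)$. Define

- $\theta(c)=e_i\cdots e_{j-1}$ if $z=\varepsilon$;
- $\theta(c)=G_iF_j$ if $z=r$;
- $\theta(c)=G_i\,v\,F_j$ otherwise, where $v$ is a new attached variable and $z=r\,h(v)$.

Do this in every component, and let $\theta$ fix $C\setminus D$. Then $h\theta=h$ on $C\cup Y$. The new set $C'$ of base variables consists of $C\setminus D$ and the symbols of the circles, so $|C'|\le k$. Each $\theta(c_i)$ is a single base variable, by Lemma 2(a).

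The image of each block is an arc. Replace the $p$-word in the middle of each such arc, if it has one, by a new *placeholder* attached to $p$. We obtain words $V_s$ of bounded length over $C'$ and placeholders $z_l$, together with $p$-words $Z_l$, such that

$$\theta(W_s)=V_s[z_l\mapsto Z_l].$$

The *skeleton* consists of $C'$, the map $\mu=\mu h$ on $C'$, the circles, the $V_s$ with their attachments, and the $\theta(c_i)$. Up to renaming, there are boundedly many skeletons. Only the $Z_l$ remain unbounded.

### Step 3: Linear conditions for residuality

Regard $C'^*$ as a test monoid. A *linear condition* $L$ is a conjunction of conditions $L_p$, one for each circle. Each $L_p$ consists of equations between $p$-words, and of a constraint fixing the $\mu$-value of each of its variables. These variables are attached to $p$ and include the placeholders attached to $p$.

**Lemma 8.** *Each skeleton has a finite set $\mathfrak L$ of linear conditions with the following properties.*

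- (a) *Suppose that each placeholder is assigned a power of its circle, and that the resulting family $V_s,\theta(c_i)$ is residual in $C'^*$. Then the assignment extends to a solution of some $L\in\mathfrak L$ by powers of the circles.*
- (b) *Let $\sigma$ map $C'$ to nonempty words of a test monoid, preserving $\mu$. Let it map the variables of some $L\in\mathfrak L$ to words commuting with the images of their circles. If $\sigma$ satisfies $L$, then the family $\sigma(V_s),\sigma\theta(c_i)$ is residual.*

*Proof.* A *run* is a nonempty word over $C'$ in which each symbol is followed only by its cyclic successor in a circle. A symbol outside the circles forms a run by itself. Every word factors uniquely into maximal runs. A run on a circle $p$ is an arc whose $p$-word, if present, is a power of $p$.

Take an assignment as in (a) and a solution of (R). If the value of an unknown $X$ has at least two maximal runs, write it as $X^-X^0X^+$, where $X^-$ and $X^+$ are the first and last of them. If it has one, call that run $X^-$. Represent each $X^\pm$ by a single symbol or by an arc, using a new attached variable for the $p$-word when there is one.

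For a placeholder $z$ with empty value, put $z=\varepsilon$ into $L$ and delete $z$. For any other placeholder, put $z=pz'$ into $L$ with $z'$ new, and represent $z$ by the arc $pz'=G_0z'F_0$.

Each side of an equation of (R) is now a sequence of bounded length. Its items are middles $X^0$ and *pieces*, where a piece is an $X^\pm$, a symbol of $C'$, or a placeholder. Each maximal run of its value is either a maximal run of a middle or a product of consecutive pieces. Call runs of the second kind *visible*. A visible run on a circle is represented by the concatenation of the arcs of its pieces, which is an arc of bounded length.

If two visible runs are equal, their representations are identical or have the forms $G_iZF_j$ and $G_iZ'F_j$. In the second case put $Z=Z'$ into $L$. Finally, add the $\mu$-values of all variables. Only finitely many conditions $L$ arise in this way. Let $\mathfrak L$ be the set of them. This proves (a).

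For (b), take a solution from which $L$ arose. Define a map $\phi$ on runs. If $w$ equals a visible run, let $\phi(w)$ be the $\sigma$-image of the representation of that run. This is well defined because $\sigma$ satisfies $L$. Otherwise let $\phi(w)=\sigma(w)$. Extend $\phi$ to all words through their factorization into maximal runs. Then $\phi$ preserves $\mu$-values.

Give each unknown $X$ the value $\sigma(X^-)\,\phi(X^0)\,\sigma(X^+)$, where $\sigma$ is applied to the representations and absent parts are omitted. The new value of each side of (R) is the $\phi$-image of its old value. So the equations and the constraints still hold. □

### Step 4: Bounding the $p$-words

For each circle $p$ and each $L\in\mathfrak L$, consider the statement

$$\text{“}L_p\text{ has a solution in which }z_l=Z_l\text{ for all placeholders attached to }p\text{”}.$$

This is a first-order formula in the variables $v$ introduced in Step 2. By Lemma 3(e), we can choose powers $p^{n_v}$ that satisfy in $p^*$ exactly those of these finitely many formulas that the $h(v)$ satisfy in $\mathrm{Cen}(h(p))$. We can also require $\mu(p^{n_v})=\mu h(v)$.

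Let $\sigma_0$ fix $C'$ and send each $v$ to $p^{n_v}$. Then $\sigma_0\theta$ is admissible for the original configuration, since $\theta(y)$ and $\theta(P_y)$ are arcs from one index to itself. By (C4) and Lemma 8(a), there is an $L\in\mathfrak L$ whose statements hold for the $p^{n_v}$ on every circle. Hence each $L_p$ has a solution in $\mathrm{Cen}(h(p))$ with $z_l=h(Z_l)$.

Fix a circle $p$ and put $r=h(p)$. On exponents, the equations of $L_p$ form a linear system over $\mathbb N$. Its solution set is a finite union of sets $b+\mathbb N d_1+\dots+\mathbb N d_\nu$. Here $b$ ranges over the minimal solutions, and the $d_i$ are the minimal nonzero solutions of the homogeneous system.

This description is a first-order sentence, so it also holds in $\mathrm{Cen}(r)$. Therefore there are $b$ and $w_1,\dots,w_\nu\in\mathrm{Cen}(r)$ such that our solution gives each variable $z$ of $L_p$ the value

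$$r^{\,b(z)}\,w_1^{\,d_1(z)}\cdots w_\nu^{\,d_\nu(z)} .$$

If $w_i=r^\ell$ with $\ell<6$, put $U_i=p^\ell$. Otherwise put $U_i=p^5y_i\,p$, where $y_i$ is a new power variable with $P_{y_i}=p$, and $h(y_i)\in\mathrm{Cen}(r)$ is chosen so that $h(U_i)=w_i$. Define

$$\widehat z=p^{\,b(z)}\,U_1^{\,d_1(z)}\cdots U_\nu^{\,d_\nu(z)},\qquad W'_s=V_s[z_l\mapsto\widehat{z_l}].$$

The new configuration has base variables $C'$, designated variables $\theta(c_i)$, sides $W'_s$, and the old $\rho_s$. Its power variables are the $y_i$ that occur in its sides.

There are boundedly many choices for the skeleton, for $L$, for $b$, and for the forms of the $U_i$. So the $W'_s$ have bounded length, which defines $N$. Since $h(\widehat{z_l})=h(Z_l)$, each block keeps its value. Thus the value of the configuration is unchanged and (C1) holds. The padded form of (C2) holds by construction.

**Condition (C3).** The variables of $C\setminus D$ determine the same segments as before. An occurrence of $e_i$ lies in an arc that replaces a block, starting at some vertex $r\langle f_a\rangle$. Let $X$ be the part of this arc before the occurrence. Then $F_aX=ZF_i$ for a $p$-word $Z$, so

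$$r\langle f_a\rangle\langle h(X)\rangle=r\langle f_i\rangle .$$

By (2) and Lemma 4(b), the occurrence is $r\langle f_i\rangle$-periodic. Hence $e_i$ is $r\langle f_i\rangle$-periodic.

**Condition (C4).** Let $\sigma$ be admissible for the new data. By Lemma 3(e), each $\mu h(y_i)$ is a power of $\mu(r)$. So we can extend $\sigma$ to the omitted $y_i$ by powers of $\sigma(p)$ with the correct $\mu$-values.

Put $\sigma(z)=\sigma(\widehat z)$ for every variable $z$ of $L$. The words $\sigma(p)$ and $\sigma(U_i)$ commute pairwise. Since $b$ solves the linear system and the $d_i$ solve its homogeneous part, $\sigma$ satisfies the equations of $L$. It satisfies the constraints because $\mu\sigma(\widehat z)=\mu h(\widehat z)$. Lemma 8(b) now gives (C4). □

## Appendix B: Proof of the Completeness of the Inference System

By **LE** and **CS**, it suffices to prove each clause of a multiclause. Call a goal *open* if it has no closed proof tree using the listed rules. Whenever a rule is applied to an open goal, some subgoal is open. Given an open clause, we construct a list model that falsifies it.

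**Basic axioms.** Let $\mathit{Ax}$ consist of the equality axioms, the clauses $x=y\to x=y$, the equations of $\mathcal L$, and the following clauses for $a,b\in A$ and $q,q'\in Q$:

$$a\cdot x=a\cdot y\to x=y,\qquad a\cdot x=b\to\bot,$$

$$a=b\to\bot\ \text{ and }\ a\cdot x=b\cdot y\to\bot\quad(a\ne b),\qquad q=q'\to\bot\quad(q\ne q').$$

Each premise here has no unifier or a single most general one. So each clause is proved from no hypotheses by **CVUL** and **EPS**. Add $\mathit{Ax}$ to the hypotheses by **LE**.

For **GSI** on lists we use the patterns $a$ and $a\cdot z$ with $a\in A$. On the other sorts we use the constants. Applying **GSI** to each variable in turn *grounds* an open clause: it gives an open ground instance, with more constants and hypotheses. We thus reach an open ground goal

$$[\overline X,\mathcal L,H]\Vdash\Gamma\to\Delta .$$

**A chain of open goals.** We enlarge $\overline X$, $H$ and $\Gamma$, keeping $\Delta$ fixed and the goal open. There are two kinds of step. In both, the side premise of **LE** that restates the current hypotheses is closed by **CS**.

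*Case analysis for a ground term $t$.* Apply **LE** with the lemma $z=t,\Gamma\to\Delta$, where $z$ is a new variable. With this lemma as a hypothesis, the goal closes by **Cut** on $t=t$ and **CS**. So the lemma is open. Applying **GSI** to $z$ gives an open goal whose premise equates $t$ with a constructor constant or with some $a\cdot\overline z$.

*Minimization for a conjunction of equations $\Theta(x,\vec y)$.* Here $x$ has sort $\mathit{List}$, and $\Theta$ may contain constants from $\overline X$. Apply **LE** with the lemma

$$K(z):\qquad z=u\cdot x,\ \Theta(x,\vec y),\ \Gamma\ \to\ \Delta .$$

There are two cases.

- **Case (1).** The goal with the added hypothesis $K(z)$ is open. Continue with it.
- **Case (2).** The lemma is open. Apply **GSI** to $z$, and ground the remaining variables. The resulting open goal has the added premises $t=u_0\cdot x_0$ and $\Theta(x_0,\vec y_0)$. Either $t$ is a letter, or $t=a\cdot\overline z$ and $K(\overline z)$ is a hypothesis.

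Schedule these steps so that every ground term and every conjunction over the growing set of constants is eventually treated.

**The model.** Take the ground terms over all the constants, modulo associativity. Factor them by the least congruence that contains all the premises $\Gamma$ and is closed under those clauses of $\mathit{Ax}$ whose conclusion is an equation.

Every true ground equation has a finite derivation from these premises and clauses. At a sufficiently late stage, **Cut** and **CS** can add the equations of this derivation to the premise one at a time, and the goal stays open. Since **CS** cannot close an open goal, we obtain two facts:

- no equation of $\Delta$ is true;
- no hypothesis with conclusion $\bot$ or $\Delta$ has a ground instance with true premise.

By case analysis and $\mathit{Ax}$, the sort $\mathit{Val}$ is $Q$. Adjoining an identity $\varepsilon$ to the sort $\mathit{List}$, with $\mu(\varepsilon)=1$, gives a monoid $M$ that satisfies (M1).

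**Minimal elements.** First let $S$ be the set of nonempty words $x$ for which $\exists\vec y\,\Theta(x,\vec y)$ holds, and consider the step that treated $\Theta$.

In Case (1), the premise of $K(z)$ has no true instance. So $S$ is empty, since otherwise we could take $z=a\cdot x$.

In Case (2), $t$ cannot be a letter, so $a\overline z=u_0x_0$ with $x_0\in S$. The hypothesis $K(\overline z)$ says that no proper suffix of $\overline z$ lies in $S$. By (M1), $u_0=a$ and $x_0=\overline z$. So $x_0$ is minimal in $S$.

Now take any nonempty definable set. If it contains $\varepsilon$, that word is minimal. Otherwise, split its definition according to which variables are empty, and expand each atom $t\in A$ as a finite disjunction. The set becomes a union $S_1\cup\dots\cup S_n$ of sets of the kind just treated.

Start from any member $x$ of the union. For $l=1,\dots,n$ in turn, consider the proper suffixes of the current $x$ that lie in $S_l$. They form a set of the same kind. If it is nonempty, replace $x$ by a minimal member of it. The final $x$ is minimal in the union. This proves (M2).

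**Conclusion.** $M$ is a list model in which an instance of the original clause has true premise and false conclusion. By Theorem 1, the clause has a counterexample in $A^*$. We can require its list variables to be nonempty and to keep their $\mu$-values. So the clause fails in the initial algebra of $\mathcal L$. Hence no valid clause is open, which proves Theorem 3. □
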